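\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\bh}{\mathbf h}
\newcommand{\bz}{\mathbf z}
\newcommand{\bv}{\mathbf v}

\title{Closed-Form Subgroup Rank-1 Lattices\\ with the Optimal Convergence Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subgroup rank-1 lattice is a quadrature point set with generating vector
$(1,t,\dots,t^{d-1})$, where $t$ has fixed multiplicative order $m$ modulo the
number of points $n$. Feature maps built on it can be applied in $O(n\log m)$
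time. For prime $n$ and prime $m>d$, Lyu bounded its squared worst-case error in
the Korobov space by $O(n^{-(\alpha-1)/(m-1)})$. He later raised the exponent to
$\alpha/(m-1)$, and to the optimal value $\alpha$ outside an unspecified set of
exceptional primes. We attain the optimal exponent by a formula, with no
exceptions and no search. Take $n=\Phi_m(a)^k$, where $\Phi_m$ is the cyclotomic
polynomial, and let $t$ be the Hensel lift of $a$. For every $m$ with
$\varphi(m)\ge d$ and every sample budget $N$, explicit values of $a$ and $k$
give $n=(1+o(1))N$ and squared error $n^{-\alpha}\exp(O((\log n)^{2/3}))$. When
$m$ is a power of two this improves to $n^{-\alpha}\exp(O(\sqrt{\log n}))$. The
constants are effective, every generator of $\langle t\rangle$ obeys the same
bounds, and the fast transform is retained. To our knowledge these are the first
closed-form rank-1 lattice rules of any kind with the optimal exponent in
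dimension $d\ge3$. We also prove the rate $n^{-\alpha+\varepsilon}$, with an
ineffective constant, along the powers of any prime $p\equiv1\pmod m$. For prime
$n$ we remove the logarithmic factor from the uniform bound, and we lower the
bound at typical primes to the classical $((\log n)^d/n)^\alpha$.
\end{abstract}

\section{Introduction}

Kernel approximation, linearized attention and many other tasks in machine
learning require the integral of a function that can only be evaluated
pointwise. Quasi-Monte Carlo (QMC) methods average the function over a point set
chosen beforehand. A rank-1 lattice is a particularly compact choice, since one
integer vector $\bz$ specifies all the points $\{l\bz/n\}$, $0\le l<n$. In the
Korobov space of smoothness $\alpha$, the best vectors have squared worst-case
error $e^2=n^{-\alpha+o(1)}$. In dimension $d\ge3$, such vectors have so far been
shown to exist by averaging and then found by computer search
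\citep{korobov,niederreiter,dkp}.

\citet{lyuA} proposed the vector $\bz(t)=(1,t,\dots,t^{d-1})$ with $t$ of fixed
order $m$ modulo $n$. The reason is computational. If $X$ is the $n\times d$
matrix of points and a scalar map $\Psi$ acts on its entries, then products with
$\Psi(X)$ and $\Psi(X)^\top$ take $O(n\log m)$ operations. The main convergence
theorem of that paper states that
\begin{equation}\label{eq:old}
e^2=O\big(n^{-(\alpha-1)/(m-1)}\big)\qquad(n,m\text{ prime},\ m\ge d+1).
\end{equation}
A sequel \citep{lyuB} improves the exponent to $\alpha/(m-1)$ and shows that this
value is attained whenever $n=\Phi_m(a)$ is prime and $t=a$. It also shows, by
counting, that most primes give the exponent $\alpha$. The count does not say
which primes these are, so each candidate must be tested. Every exponent
guaranteed without a test tends to zero as $d$ grows.

We show that the modulus and the generator can be written down so that the
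exponent is $\alpha$ in every dimension. We start from the bad pair
$(\Phi_m(a),a)$, replace the modulus by its $k$-th power, and lift $a$ to a root
of unity for the new modulus:
\begin{equation}\label{eq:lift}
n=\Phi_m(a)^k,\qquad
t=a\sum_{i=0}^{k-1}\binom{-1/m}{i}(a^m-1)^i \bmod n .
\end{equation}

The resultant argument behind \eqref{eq:old} cannot prove this. It sees only the
largest coordinate of an aliasing frequency, whereas the error depends on the
product of all coordinates. We instead attach to a hypothetical small frequency
$d$ integer polynomials whose degrees follow the sizes of its individual
coordinates, and whose combination with powers of a complex root of unity has a
zero of order $k$. Their derivatives at $a$ are aliasing frequencies for a
slightly smaller modulus, and a Wronskian shows that they span $\Q^d$. Together
with the hypothetical frequency they yield a nonzero determinant that is smaller
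than one of its divisors.

\subsection{Contributions}

Table~\ref{tab:rates} compares the following results with the earlier ones. All
of them hold for prime or composite $m$ with $\varphi(m)\ge d$.

\begin{enumerate}
\item \textbf{The optimal exponent in closed form (Section~\ref{sec:rate}).}
For explicit $a$ and $k$, the lattice \eqref{eq:lift} meets any sample budget up
to a factor $1+o(1)$ and has $e^2\le n^{-\alpha}\exp(O((\log n)^{2/3}))$, with
effective constants (Theorem~\ref{thm:main}). This is our main result.

\item \textbf{A smaller loss when $m$ is a power of two
(Section~\ref{sec:two}).} The power $2/3$ can then be replaced by $1/2$
(Theorem~\ref{thm:two}). Every dimension admits such an order with $m<4d$.

\item \textbf{All powers of a fixed prime (Section~\ref{sec:base}).} If the
prime factors of $n$ lie in a fixed finite set, every admissible generator has
$e^2=O(n^{-\alpha+\varepsilon})$ (Theorem~\ref{thm:base}).

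\item \textbf{Sharper bounds for prime moduli (Section~\ref{sec:prime}).} We
prove $e^2=O(n^{-\alpha/\varphi(m)})$ at every admissible modulus and
$e^2=O(((\log n)^d/n)^\alpha)$ at typical primes (Theorems~\ref{thm:uniform}
and~\ref{thm:typical}). The second bound closes, for the Korobov error, the
logarithmic gap pointed out in \citet[Section~4.1]{lyuB}.
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Bounds on $e^2$ for fixed $d$, $m$ and $\alpha$, up to constants. The
earlier results assume that $m$ is prime, so that $\varphi(m)=m-1$. ``Typical''
means outside an arbitrarily small fixed proportion.}
\label{tab:rates}
\begin{tabular}{@{}lll@{}}
\toprule
Moduli & Bound & Source\\
\midrule
all primes & $n^{-(\alpha-1)/(m-1)}$ & \citet{lyuA}\\
all primes & $n^{-\alpha/(m-1)}(\log n)^{d-1}$ & \citet[Thm.~4.4]{lyuB}\\
all primes, best generator & $n^{-\alpha/(3(d-1))}(\log n)^{d-1}$ & \citet[Thm.~D.2]{lyuB}\\
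typical primes & $n^{-\alpha}(\log n)^{\alpha d+\min(\alpha,d-1)}$ & \citet[Thms.~4.6, 4.8]{lyuB}\\
\midrule
closed form & $n^{-\alpha}\exp(O((\log n)^{2/3}))$ & Theorem~\ref{thm:main}\\
closed form, $m$ a power of two & $n^{-\alpha}\exp(O((\log n)^{1/2}))$ & Theorem~\ref{thm:two}\\
all powers of a fixed prime & $n^{-\alpha+\varepsilon}$ & Theorem~\ref{thm:base}\\
all admissible moduli & $n^{-\alpha/\varphi(m)}$ & Theorem~\ref{thm:uniform}\\
typical primes & $n^{-\alpha}(\log n)^{\alpha d}$ & Theorem~\ref{thm:typical}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Scope and relation to earlier work.} The first three results use
composite moduli. Some choice of modulus is unavoidable, because the exponent
$\alpha$ fails at $n=\Phi_m(a)$. We do not exhibit an explicit sequence of
\emph{primes} with exponent $\alpha$. A searched lattice loses only a power of
$\log n$ against $n^{-\alpha}$, which is less than the loss in our closed-form
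bounds. Our results are asymptotic for fixed $d$, and they say nothing useful at
practical sample sizes when $d$ is in the thousands. We report no experiments.

\paragraph{Organization.} Sections~\ref{sec:related} and~\ref{sec:prelim} cover
earlier work and notation. Section~\ref{sec:lattice} constructs the lattice and
checks that the fast transform applies. Sections~\ref{sec:rate}
to~\ref{sec:prime} prove the four results in order, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}

\paragraph{Rank-1 lattices found by search.} Averaging over generating vectors
gives $e^2=O(((\log n)^d/n)^\alpha)$ \citep{korobov}. Refinements of the
logarithm and the component-by-component algorithm are treated by
\citet{niederreiter} and \citet{dkp}. \citet{hn} averaged over $p$-adic vectors
to prove that good nested sequences of lattices exist. Theorem~\ref{thm:base}
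names specific $p$-adic vectors, with a loss of $n^\varepsilon$ in place of
logarithms.

\paragraph{Explicit constructions.} Fibonacci lattices are optimal for $d=2$. In
higher dimension, the rules that \citet{huawang} derive from real cyclotomic
fields satisfy $e^2=O(n^{-\alpha/2-\alpha/(2(d-1))+\varepsilon})$. We know of no
earlier closed-form rank-1 rule with exponent $\alpha$ for $d\ge3$. Frolov and
Kronecker point sets reach the optimal exponent for integrands supported in the
cube \citep[see][]{dpsuy}, but their lattices do not contain $\Z^d$, and they are
not rank-1 rules.

\paragraph{Subgroups, cyclotomic fields and FFTs.} \citet{lyu2020} introduced
subgroup generators in machine learning, and the closest work to ours is
\citet{lyuA,lyuB}. The coset transform and the resultant bound used below come
from \citet{lyuA}. Ideals of cyclotomic fields had been used much earlier by
\citet{tem91,tem97} to obtain lattice rules with the optimal exponent, through a
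search for a suitable prime. \citet{dkls} give an $O(n\log n)$ matrix--vector
product for general lattices of prime modulus.

\paragraph{Diophantine approximation.} Our tools are classical, and what is new
is the construction \eqref{eq:lift} and their application to it. Building
auxiliary polynomials by the pigeonhole principle and differentiating them to
obtain independent linear forms is the method of Thue and \citet{siegel}. The use
of unequal degrees to control a product of coefficients follows \citet{baker}.
The polynomials of Section~\ref{sec:two} are a form of the Hermite--Pad\'e
approximants to binomial functions of \citet{mahler}. Section~\ref{sec:base}
rests on the $p$-adic extension of Schmidt's subspace theorem by
\citet{schlickewei}.

\section{Preliminaries}\label{sec:prelim}

We fix $\alpha>1$ and integers $m\ge3$ and $d$, and we write
\[
D:=\varphi(m),\qquad \omega:=\exp(2\pi i/m).
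\]
Unless stated otherwise, $2\le d\le D$. The minimal polynomial of $\omega$ is
$\Phi_m$, which has degree $D$. Coordinates in $\Z^d$ are indexed by
$0,\dots,d-1$.

\subsection{The Korobov space and worst-case error}

For $\bh\in\Z^d$ put $r(\bh):=\prod_j\max(1,|h_j|)$ and
$P_\bh(x):=\sum_jh_jx^j$. The Korobov space consists of the periodic functions on
$[0,1)^d$ for which $\|f\|^2:=\sum_\bh|\hat f(\bh)|^2r(\bh)^\alpha$ is finite.
For integers $n\ge2$ and $t$, consider the equal-weight rule on the points
$\{l\bz(t)/n\}$, $0\le l<n$. Its dual lattice is
\[
L(n,t):=\{\bh\in\Z^d:P_\bh(t)\equiv0\pmod n\}.
\]
This has index $n$ in $\Z^d$, because $\bz(t)$ has first coordinate $1$. The
squared worst-case error of the rule on the unit ball is \citep[see][]{dkp}
\begin{equation}\label{eq:alias}
e^2(n,t)=\sum_{\mathbf 0\ne\bh\in L(n,t)}r(\bh)^{-\alpha}.
\end{equation}

\subsection{The figure of merit}

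Let $\varrho(n,t):=\min\{r(\bh):\mathbf0\ne\bh\in L(n,t)\}$. The following
standard bounds do not require $n$ to be prime.

\begin{lemma}[{\citealp[Chapter~5]{niederreiter}}]\label{lem:merit}
There are effective constants $c_{d,\alpha}$ and $c_d$ such that, with
$\varrho=\varrho(n,t)$,
\[
2\varrho^{-\alpha}\le e^2(n,t)\le c_{d,\alpha}(1+\ln n)^{d-1}\varrho^{-\alpha},
\]
and the star discrepancy of the point set is at most $c_d(1+\ln n)^d/\varrho$.
\end{lemma}

\section{Lifted subgroup rank-1 lattice}\label{sec:lattice}

\subsection{Fixed-order generators for a general modulus}

\begin{definition}[Admissible pair]
A pair $(n,t)$ with $n\ge2$ is \emph{admissible} if $\gcd(n,m)=1$ and
$\Phi_m(t)\equiv0\pmod n$.
\end{definition}

Let $(n,t)$ be admissible and let $p$ be a prime factor of $n$. The polynomial
$x^m-1=\prod_{j\mid m}\Phi_j(x)$ has no repeated root modulo $p$, so $t$ has
order exactly $m$ modulo $p$, and therefore also modulo $n$. For prime $n$,
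admissibility is equivalent to $t$ having order $m$, which is the setting of
\citet{lyuA}.

An admissible pair defines a surjective ring homomorphism
\begin{equation}\label{eq:hom}
\pi:\Z[\omega]\to\Z/n\Z,\qquad\pi(\omega)=t.
\end{equation}
The generators of $\langle t\rangle$ are the $t^u$ with $\gcd(u,m)=1$. Each pair
$(n,t^u)$ is admissible, since $\Phi_m(t^u)=\pi(\Phi_m(\omega^u))=0$.

\begin{definition}[Lifted generator]\label{def:lift}
Let $a$ be a positive multiple of $m$ and let $k\ge1$. Put $b:=\Phi_m(a)$ and
$n:=b^k$. The \emph{lifted generator} is the residue $t$ in \eqref{eq:lift}.
\end{definition}

Here $b\equiv\Phi_m(0)=1\pmod m$ and $b\ge(a-1)^D\ge4$. The binomial coefficients
in \eqref{eq:lift} lie in $\Z[1/m]$, because $\binom xi$ maps the $p$-adic
integers to themselves and $-1/m$ is a $p$-adic integer for $p\nmid m$. Thus $t$
is well defined. For fixed $m$ it is computed in time polynomial in $\log n$,
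without factoring $n$ or finding a primitive root.

\begin{lemma}[The lift is admissible]\label{lem:lift}
The pair $(n,t)$ of Definition~\ref{def:lift} is admissible, and
$t\equiv a\pmod b$.
\end{lemma}

\begin{proof}
The polynomial $G(y):=\sum_{i<k}\binom{-1/m}{i}y^i$ truncates the series
$(1+y)^{-1/m}$, so $(1+y)G(y)^m\equiv1\pmod{y^k}$ in $\Z[1/m][y]$. Substitute
$y=a^m-1$, which is a multiple of $b$. This gives $t^m\equiv1\pmod n$ and
$t\equiv a\pmod b$. Modulo any prime $p\mid b$, the residue $t$ is a root of
$\Phi_m$ and a simple root of $x^m-1$. The value of the polynomial
$(x^m-1)/\Phi_m(x)$ at $t$ is therefore a unit modulo $n$, and
$\Phi_m(t)\equiv0\pmod n$ follows.
\end{proof}

\begin{example}[A lift of order $5$]
For $m=a=5$ and $k=2$ we have $b=781$, $n=609961$ and $t\equiv5-3124$. In
dimension $4$ this gives $\bz(t)=(1,\,606842,\,578746,\,375786)$. The next power
is $t^4\equiv268508$, and the five residues sum to $3n$, in agreement with
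Lemma~\ref{lem:lift}.
\end{example}

\subsection{The coset decomposition and the fast transform}

The algorithm of \citet{lyuA} needs only that $\langle t\rangle$ acts freely on
the nonzero residues, and this remains true for composite $n$.

\begin{proposition}[Fast transform]
Let $(n,t)$ be admissible, let $X_{l,j}=\{lt^j/n\}$ for $0\le l<n$ and
$0\le j<d$, and let $\Psi:\R\to\R$ be arbitrary. A product of $\Psi(X)$ or
$\Psi(X)^\top$ with a vector can be computed with $O(n\log m)$ arithmetic
operations, $n$ evaluations of $\Psi$ and $O(n)$ memory.
\end{proposition}

\begin{proof}
For $0<i<m$, the residue $t^i-1$ is nonzero modulo every prime factor of $n$, so
it is a unit. The nonzero residues therefore split into $(n-1)/m$ orbits
$\{ct^i:0\le i<m\}$. The rows of $\Psi(X)$ in one orbit form the matrix
$(\psi_{(i+j)\bmod m})_{i,j}$, where $\psi_i=\Psi(\{ct^i/n\})$. Multiplication by
this block or its transpose is a cyclic correlation of length $m$, after padding
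the input or truncating the output, and costs $O(m\log m)$ by FFT. The row $l=0$
is constant and costs $O(d)$.
\end{proof}

\section{Convergence rate for the lifted generator}\label{sec:rate}

\subsection{Setting}

Let $a,b,k,n,t$ be as in Definition~\ref{def:lift}, and fix $u$ coprime to $m$.
The numbers $\omega^{uj}$, $0\le j<d$, are linearly independent over $\Q$, because
$\omega^u$ has degree $D\ge d$. For a polynomial $F$ we write
$F^{[i]}:=F^{(i)}/i!$. This operation sends $x^l$ to $\binom li x^{l-i}$, so it
preserves integrality of coefficients.

\begin{definition}[Shapes and auxiliary vectors]
A \emph{shape} is a tuple of integers $f_0,\dots,f_{d-1}\ge d$ with
$\sum_jf_j=k+1$. An \emph{auxiliary vector} of this shape is a nonzero
$A=(A_0,\dots,A_{d-1})\in\Z[x]^d$ such that $\deg A_j<Df_j$ for all $j$ and
\[
(x-\omega)^k\quad\text{divides}\quad F_A(x):=\sum_{j=0}^{d-1}\omega^{uj}A_j(x).
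\]
Its \emph{height} is the largest absolute value of a coefficient of any $A_j$.
\end{definition}

By the linear independence just noted, $F_A$ is never the zero polynomial.

\subsection{Algebraic tools: auxiliary polynomials and Wronskians}

We use Siegel's lemma in the following form \citep[Lemma~2.9.1]{bg}. A system of
$M$ homogeneous linear equations in $T>M$ unknowns, with integer coefficients of
absolute value at most $U\ge1$, has a nonzero integer solution whose entries have
absolute value at most $(TU)^{M/(T-M)}$.

\begin{lemma}[Existence of auxiliary vectors]\label{lem:siegel}
Every shape has an auxiliary vector of height at most $\exp(5Dk^2)$.
\end{lemma}

\begin{proof}
Write $A_j=\sum_{l<Df_j}c_{j,l}x^l$. There are $T:=D(k+1)$ unknowns, and we need
\[
F_A^{[i]}(\omega)=\sum_{j,l}c_{j,l}\binom li\omega^{uj+l-i}=0\qquad(0\le i<k).
\]
An element $\beta\in\Q(\omega)$ is zero if and only if
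$\operatorname{Tr}_{\Q(\omega)/\Q}(\omega^s\beta)=0$ for $0\le s<D$. The trace of
a power of $\omega$ is an integer of absolute value at most $D$. We thus obtain
$M=Dk$ equations with integer coefficients bounded by $U=D2^T$. Since $TU\le8^T$
and $M/(T-M)=k$, there is a nonzero solution of height at most
$8^{Dk(k+1)}\le\exp(5Dk^2)$.
\end{proof}

The next lemma holds because the unknowns outnumber the equations by only $D$.
The prescribed zeros then use up almost the whole degree of the Wronskian.

\begin{lemma}[The first derivatives span]\label{lem:wronski}
For every auxiliary vector $A$, the vectors $A^{[i]}(a)\in\Z^d$ with $0\le i<Dd$
span $\Q^d$.
\end{lemma}

\begin{proof}
Choose $J$ such that $(A_j)_{j\in J}$ is a basis of the $\Q$-span of
$A_0,\dots,A_{d-1}$, and put $s:=|J|\ge1$. The Wronskian
\[
W:=\det\big(A_j^{(i)}\big)_{0\le i<s,\ j\in J}\in\Q[x]
\]
of these linearly independent polynomials is nonzero, and
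$\deg W\le D\sum_{j\in J}f_j-s$.

Write $F_A=\sum_{j\in J}\gamma_jA_j$ with $\gamma_j\in\Q(\omega)$. Some
$\gamma_{j_0}$ is nonzero. Replacing column $j_0$ by $(F_A^{(i)})_{i<s}$
multiplies the determinant by $\gamma_{j_0}$, and each entry of the new column is
divisible by $(x-\omega)^{k+1-s}$. As $W$ has rational coefficients,
$\Phi_m^{k+1-s}$ divides $W$. Comparing degrees gives
$\sum_{j\in J}f_j>k+1-s$, that is,
\[
\sum_{j\notin J}f_j<s\le d .
\]
Every $f_j$ is at least $d$, so $J$ contains all indices and $s=d$.

It follows that $W=\Phi_m^{k+1-d}V$ with $V\ne0$ and
$\deg V\le D(k+1)-d-D(k+1-d)=Dd-d$. Since $\Phi_m(a)\ne0$, we have
$W^{(\mu)}(a)\ne0$ for some $\mu\le Dd-d$. By the product rule, $W^{(\mu)}(a)$ is
a sum of determinants whose rows are vectors $A^{(i)}(a)$ with
$i\le d-1+\mu<Dd$. At least one of these determinants is nonzero.
\end{proof}

\begin{lemma}[From heights to the figure of merit]\label{lem:transfer}
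Let $B\ge1$, and suppose that every shape has an auxiliary vector of height at
most $B$. Then
\[
\varrho(n,t^u)\ge n\,b^{-2Dd^2}\big(d!\,B^{d-1}8^{k+1}\big)^{-d}.
\]
\end{lemma}

\begin{proof}
Put $E:=d!\,B^{d-1}8^{k+1}b^{Dd}$, and let $\bh\in L(n,t^u)$ be nonzero. Let
$g_j$ be the least integer with $b^{g_j}>E\max(1,|h_j|)$. Then $g_j>Dd$ and
$b^{g_j}\le bE\max(1,|h_j|)$. If $\sum_jg_j>k$, multiplying these inequalities
gives $n\le(bE)^dr(\bh)$. This implies the required bound on $r(\bh)$, since
$d(Dd+1)\le2Dd^2$.

It remains to rule out $\sum_jg_j\le k$. In that case $k>Dd$, and there is a
shape with $f_j\ge g_j$ for all $j$. In particular,
\begin{equation}\label{eq:hsmall}
|h_j|<b^{f_j}/E\qquad(0\le j<d).
\end{equation}
Take an auxiliary vector $A$ of this shape and of height at most $B$. Set
$\bv_i:=A^{[i]}(a)$ for $0\le i<Dd$.

\emph{Divisibility.} Since $x-\omega$ is monic, $F_A=(x-\omega)^kG$ with
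$G\in\Z[\omega][x]$. The product rule gives
\[
F_A^{[i]}(a)=\sum_{s=0}^i\binom ks(a-\omega)^{k-s}G^{[i-s]}(a)
\in(a-\omega)^{k-i}\,\Z[\omega].
\]
Apply the homomorphism \eqref{eq:hom}. It sends $F_A^{[i]}(a)$ to
$P_{\bv_i}(t^u)$, and by Lemma~\ref{lem:lift} it sends $a-\omega$ to a multiple
of $b$. Hence $b^{k-i}$ divides $P_{\bv_i}(t^u)$. All the $\bv_i$, and also $\bh$,
therefore lie in $L':=L(b^{k+1-Dd},t^u)$, a lattice of index $b^{k+1-Dd}$ in
$\Z^d$.

\emph{Size.} From $D\le m-1\le a-1$ and $b\ge(a-1)^D$ we get
$(a+1)^D\le(1+\frac2{a-1})^{a-1}b<8b$. Also $\binom li a^{l-i}\le(a+1)^l$. So the
$j$-th coordinate of $\bv_i$ satisfies
\begin{equation}\label{eq:vsmall}
|v_{i,j}|\le B\sum_{l<Df_j}(a+1)^l\le B(a+1)^{Df_j}\le B(8b)^{f_j}.
\end{equation}

\emph{The determinant.} By Lemma~\ref{lem:wronski}, some $d-1$ of the $\bv_i$
complete $\bh$ to a basis of $\Q^d$. These $d$ vectors lie in $L'$, so their
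determinant $\Delta$ is a nonzero multiple of $b^{k+1-Dd}$. On the other hand,
expanding $\Delta$ over permutations and using \eqref{eq:hsmall} and
\eqref{eq:vsmall} gives
\[
|\Delta|<d!\,B^{d-1}(8b)^{k+1}/E=b^{k+1-Dd}.
\]
This is a contradiction.
\end{proof}

\subsection{Main convergence theorem}

\begin{theorem}[Optimal exponent in closed form]\label{thm:main}
Let $m\ge3$, $2\le d\le D=\varphi(m)$ and $\alpha>1$.
\begin{enumerate}
\item[(a)] For every positive multiple $a$ of $m$, every $k\ge1$ and every $u$
coprime to $m$, the pair $(n,t)$ in \eqref{eq:lift} satisfies
\[
\varrho(n,t^u)\ge\exp(-6Dd^2k^2)\;n^{1-2Dd^2/k}.
\]
\item[(b)] Given a sample budget $N\ge2$, choose
\begin{equation}\label{eq:params}
k=\big\lceil(\ln N)^{1/3}\big\rceil,\qquad
a=m\big\lceil N^{1/(Dk)}/m\big\rceil .
\end{equation}
Then $n/N\to1$ as $N\to\infty$. For all $N$ beyond an effectively computable
$N_0(d,m,\alpha)$ and all $u$ coprime to $m$,
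\[
e^2(n,t^u)\le n^{-\alpha}\exp\big(9\alpha Dd^2(\ln n)^{2/3}\big)
=n^{-\alpha+o(1)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:siegel}, we may take $B=\exp(5Dk^2)$ in
Lemma~\ref{lem:transfer}. We have $\ln d!\le Ddk^2$ and $(k+1)\ln8\le5Dk^2$, so
$d!\,B^{d-1}8^{k+1}\le\exp(6Ddk^2)$. The claim follows because $b=n^{1/k}$.

(b) Put $y:=N^{1/(Dk)}$, so that $y\le a<y+m$. Since $(a-1)^D\le b\le(a+1)^D$,
\[
\Big(1-\frac1y\Big)^{Dk}\le\frac nN\le\Big(1+\frac{m+1}y\Big)^{Dk}.
\]
Here $\ln y\sim(\ln N)^{2/3}/D$, so $k/y\to0$ and $n/N\to1$. Both $k^2$ and
$(\ln n)/k$ are then asymptotic to $(\ln n)^{2/3}$, and part (a) gives
\begin{equation}\label{eq:meritmain}
\varrho(n,t^u)\ge n\exp\big(-(8+o(1))Dd^2(\ln n)^{2/3}\big).
\end{equation}
Now apply Lemma~\ref{lem:merit}, in which the factor
$c_{d,\alpha}(1+\ln n)^{d-1}$ is $\exp(o((\ln n)^{2/3}))$. Every estimate used is
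effective.
\end{proof}

\begin{corollary}[Discrepancy]
The point sets of Theorem~\ref{thm:main}(b) have star discrepancy at most
$n^{-1}\exp(9Dd^2(\ln n)^{2/3})$ for all large $N$.
\end{corollary}

\begin{proof}
Combine \eqref{eq:meritmain} with the last assertion of Lemma~\ref{lem:merit}.
\end{proof}

By the Koksma--Hlawka inequality, the same rules integrate non-periodic functions
of bounded Hardy--Krause variation with error $n^{-1+o(1)}$, without a random
shift.

\subsection{Sharpness of the exponent and of the dimension restriction}

Neither the exponent nor the range of $d$ in Theorem~\ref{thm:main} can be
improved. The second statement below is the observation of \citet{lyuA}, for
general $m$.

\begin{proposition}
Every admissible pair has $e^2(n,t)\ge2n^{-\alpha}$. If $d>\varphi(m)$, then
$e^2(n,t)$ is bounded below by a positive constant depending only on $m$ and
$\alpha$.
\end{proposition}

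\begin{proof}
The sum \eqref{eq:alias} contains the terms $\pm(n,0,\dots,0)$. If
$d>\varphi(m)$, it also contains the coefficient vector of $\Phi_m$, extended by
zeros.
\end{proof}

\section{A sharper rate via explicit auxiliary polynomials}\label{sec:two}

The power $2/3$ in Theorem~\ref{thm:main} comes from the term $k^2$ in
Lemma~\ref{lem:siegel}. In this section $m\ge4$ is a power of two, so that
$D=m/2$ and $\omega^D=-1$. Auxiliary vectors can then be written down, and their
logarithmic height is linear in $k$.

\subsection{Auxiliary vectors from divided differences}

\begin{lemma}\label{lem:explicit}
If $m$ is a power of two, every shape has an auxiliary vector of height at most
$\exp(4Ddk)$.
\end{lemma}

\begin{proof}
\emph{Construction.} Let
$S_j:=\{l:0\le l<Df_j,\ l+uj\equiv0\pmod D\}$. This is an arithmetic progression
with $f_j$ terms and difference $D$. Since $u$ is odd and $d\le D$, the $S_j$ are
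disjoint, and their union $S$ has $k+1$ elements. For $l\in S$ put
\[
\Pi_j(l):=\prod_{l'\in S_j\setminus\{l\}}(l-l'),\qquad
w_l:=\prod_{j=0}^{d-1}\Pi_j(l)^{-1}.
\]
The $w_l$ are the weights of the $k$-th divided difference on $S$, which
annihilates polynomials of degree less than $k$. Hence
$\sum_{l\in S}w_l\binom li=0$ for $0\le i<k$, so $(y-1)^k$ divides
$\sum_{l\in S}w_ly^l$. Set
\[
T:=D(k+1),\qquad\Lambda:=\operatorname{lcm}(1,\dots,T),\qquad
M_j:=\Lambda D^{f_j}f_j!,\qquad M:=\prod_jM_j,
\]
and define
\[
A_j(x):=M\sum_{l\in S_j}w_l\,\omega^{-(l+uj)}x^l .
\]
Each factor $\omega^{-(l+uj)}$ is $\pm1$, and
$F_A(\omega y)=M\sum_{l\in S}w_ly^l$. Thus $A\ne0$ has rational coefficients and
$(x-\omega)^k$ divides $F_A$. Its nonzero coefficients are the numbers
$\pm\prod_jM_j/\Pi_j(l)$, $l\in S$.

\emph{Integrality.} Fix $l$, $j$ and a prime $p$. Let $v_p$ be the $p$-adic
valuation and $\sigma:=v_p(D)$. The factors of $\Pi_j(l)$ are nonzero, are less
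than $T$ in absolute value, and lie among $f_j$ consecutive terms of a
progression with difference $D$. For $s\ge1$, any $p^s$ consecutive terms of this
progression are distinct modulo $p^{\sigma+s}$. So at most
$\lfloor f_j/p^s\rfloor+1$ factors are divisible by $p^{\sigma+s}$, and none is if
$p^s>T$. Summing over $s$ gives
\[
v_p(\Pi_j(l))\le\sigma f_j+v_p(f_j!)+v_p(\Lambda)=v_p(M_j).
\]
Hence $M_j/\Pi_j(l)$ is an integer.

\emph{Size.} Suppose $q$ elements of $S_j$ are smaller than $l$ and $q'$ are
larger. Then $f_j-1\le q+q'\le f_j$, and
\[
|\Pi_j(l)|\ge q!\,q'!\ge(q+q')!\,2^{-(q+q')}\ge f_j!\,4^{-f_j}.
\]
So $|M_j/\Pi_j(l)|\le\Lambda(4D)^{f_j}$, and the height is at most
$\Lambda^d(4D)^{k+1}$. We have $\Lambda\le3^T$ \citep{hanson} and
$4D\le2^{Dd}$. The height is therefore at most $6^{Dd(k+1)}\le\exp(4Ddk)$.
\end{proof}

\subsection{The sharper rate}

\begin{theorem}[Power-of-two order]\label{thm:two}
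Let $m$ be a power of two, $2\le d\le D=m/2$, $\alpha>1$, and let $u$ be odd.
\begin{enumerate}
\item[(a)] For all $a,b,k,n,t$ as in Definition~\ref{def:lift},
\[
\varrho(n,t^u)\ge n\exp\big(-Dd^2(2\ln b+4dk)\big)
=b^{-2Dd^2}\,n^{1-4Dd^3/\ln b}.
\]
\item[(b)] Choose $k=\lceil\sqrt{(\ln N)/d}\,\rceil$, and define $a$ from $N$ and
this $k$ as in \eqref{eq:params}. Then $n/N\to1$, and for all $N$ beyond an
effectively computable threshold,
\[
e^2(n,t^u)\le n^{-\alpha}\exp\big(7\alpha Dd^2\sqrt{d\ln n}\,\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:transfer} with $B=\exp(4Ddk)$, as Lemma~\ref{lem:explicit}
allows. Since $\ln d!+(k+1)\ln8\le4Ddk$, we have
$d!\,B^{d-1}8^{k+1}\le\exp(4Dd^2k)$, which proves (a). In (b) we again have
$k/N^{1/(Dk)}\to0$, so $n/N\to1$ as in the proof of Theorem~\ref{thm:main}. Then
$2\ln b+4dk\sim6\sqrt{d\ln n}$, and Lemma~\ref{lem:merit} completes the proof.
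\end{proof}

For fixed $a$, the lifted generator at level $k+1$ reduces modulo $b^k$ to the
one at level $k$, so the point sets are nested. Given $\varepsilon>0$, any $a$
with $\ln b\ge4Dd^3/\varepsilon$ therefore gives a nested sequence with the
explicit bound $\varrho\ge b^{-2Dd^2}n^{1-\varepsilon}$ at every level.

\section{Convergence rate for a fixed base}\label{sec:base}

So far the base $b$ has been large and of a special form. If we give up effective
constants, both conditions can be dropped. The order $m\ge3$ is again arbitrary.

\subsection{Linear forms in $p$-adic algebraic numbers}

We normalize $|p|_p=1/p$ and write $|\cdot|_\infty$ for the usual absolute value.
The $p$-adic subspace theorem \citep[see also][Chapter~7]{bg} of
\citet{schlickewei} states the following. Let $S$ be a finite set of primes,
$s\ge2$ and $\varepsilon>0$. For each $v\in S\cup\{\infty\}$, let
$\ell_{v,1},\dots,\ell_{v,s}$ be linearly independent linear forms in $s$
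variables whose coefficients lie in $\Q_v$ and are algebraic over $\Q$. Then the
nonzero $\bh\in\Z^s$ with
\begin{equation}\label{eq:subspace}
\prod_{v\in S\cup\{\infty\}}\ \prod_{i=1}^s|\ell_{v,i}(\bh)|_v
\le\|\bh\|_\infty^{-\varepsilon}
\end{equation}
lie in finitely many proper subspaces of $\Q^s$. The next lemma is a standard
kind of consequence, and we prove it for completeness.

\begin{lemma}\label{lem:padic}
Let $S$ be a finite set of primes and $s\ge1$. For $p\in S$, let
$\ell_p(\bh)=\sum_{j=0}^{s-1}\xi_{p,j}h_j$, where
$\xi_{p,0},\dots,\xi_{p,s-1}\in\Q_p$ are algebraic and linearly independent over
$\Q$. Then, for every $\varepsilon>0$,
\[
\inf_{\mathbf0\ne\bh\in\Z^s}\ r(\bh)^{1+\varepsilon}\prod_{p\in S}|\ell_p(\bh)|_p>0 .
\]
\end{lemma}

\begin{proof}
We use induction on $s$. The case $s=1$ follows from
$|h|\prod_{p\in S}|h|_p\ge1$ for nonzero integers $h$.

Let $s\ge2$. We need only consider those $\bh$ for which the expression is at
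most $1$. Take the coordinate forms at $\infty$, and the forms
$\ell_p,h_1,\dots,h_{s-1}$ at $p\in S$. The left side of \eqref{eq:subspace} is
then at most
\[
r(\bh)\prod_{p\in S}|\ell_p(\bh)|_p\le r(\bh)^{-\varepsilon}
\le\|\bh\|_\infty^{-\varepsilon}.
\]
So these $\bh$ lie in finitely many rational hyperplanes. Write one of them as
$h_i=\sum_{j\ne i}c_jh_j$ with $c_j\in\Q$, and let $\bh'$ be $\bh$ without its
$i$-th coordinate. On this hyperplane, $\bh'\ne\mathbf0$, $r(\bh')\le r(\bh)$, and
\[
\ell_p(\bh)=\sum_{j\ne i}(\xi_{p,j}+c_j\xi_{p,i})h_j .
\]
The new coefficients are again algebraic and linearly independent over $\Q$. The
induction hypothesis thus gives a positive lower bound on each hyperplane.
\end{proof}

\subsection{The rate for every generator}

\begin{theorem}[Fixed base]\label{thm:base}
Let $2\le d\le\varphi(m)$, $\alpha>1$ and $\varepsilon>0$, and let $S$ be a finite
set of primes. There is a constant $C=C(d,m,\alpha,S,\varepsilon)$ such that
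\[
e^2(n,t)\le C\,n^{-\alpha+\varepsilon}
\]
for every admissible pair $(n,t)$ in which all prime factors of $n$ belong to
$S$.
\end{theorem}

\begin{proof}
For each prime $p\mid n$, the residue $t$ is a simple root of $\Phi_m$ modulo
$p$. By Hensel's lemma, $\Phi_m$ has a root $\omega_p\in\Z_p$ with
$\omega_p\equiv t\pmod{p^{v_p(n)}}$. Put $\ell_p(\bh):=P_\bh(\omega_p)$. The
coefficients $1,\omega_p,\dots,\omega_p^{d-1}$ are linearly independent over $\Q$,
because $d\le\varphi(m)$. Every $\bh\in L(n,t)$ satisfies
$\prod_{p\mid n}|\ell_p(\bh)|_p\le1/n$.

For any $\delta>0$, Lemma~\ref{lem:padic} now gives
$\varrho(n,t)^{1+\delta}\ge cn$. The constant $c>0$ depends on $(n,t)$ only
through the set of primes dividing $n$ and the roots $\omega_p$. These take
finitely many values, so $c$ can be chosen uniformly. Take $\delta$ small and
apply Lemma~\ref{lem:merit}.
\end{proof}

For instance, let $t_1$ have order $m$ modulo a prime $p$. The theorem applies to
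the nested sequence $n=p^k$, $t=t_1^{p^{k-1}}$, $k\ge1$. Its constant is
ineffective because the subspace theorem is.

\section{Sharper bounds for prime moduli}\label{sec:prime}

We finally return to the original setting of \citet{lyuA}. For nonzero
$\bh\in\Z^d$, let $R(\bh)$ be the absolute value of the norm of $P_\bh(\omega)$
from $\Q(\omega)$ to $\Q$. Up to sign, this is the resultant used in that paper.
Since $d\le D$, we have $P_\bh(\omega)\ne0$, and each of its $D$ conjugates has
modulus at most $\|\bh\|_1$. If $(n,t)$ is admissible and $\bh\in L(n,t)$, then
$P_\bh(\omega)$ lies in the kernel of \eqref{eq:hom}, an ideal of norm $n$. Hence
\begin{equation}\label{eq:norm}
1\le R(\bh)\le(d\|\bh\|_\infty)^D,\qquad\text{and}\qquad
n\mid R(\bh)\ \text{ if }\bh\in L(n,t).
\end{equation}

\subsection{A uniform bound without logarithms}

\begin{theorem}[Every modulus]\label{thm:uniform}
Every admissible pair satisfies
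\[
e^2(n,t)\le\big(1+2\zeta(\alpha)(2d)^\alpha n^{-\alpha/D}\big)^d-1
=O\big(n^{-\alpha/D}\big),
\]
where $\zeta$ is the Riemann zeta function.
\end{theorem}

\begin{proof}
Put $\tau:=n^{1/D}/d$. By \eqref{eq:norm}, distinct points of $L(n,t)$ are at
distance at least $\tau$ in the maximum norm. Each cube
$\tau(\mathbf q+[-\frac12,\frac12)^d)$, $\mathbf q\in\Z^d$, therefore holds at most
one of them, and the cube with $\mathbf q=\mathbf0$ holds only the origin. A point
$\bh$ in the cube with index $\mathbf q$ has
$r(\bh)\ge\prod_{j:\,q_j\ne0}(\tau|q_j|/2)$. Summing over $\mathbf q\ne\mathbf0$ in
\eqref{eq:alias} gives $e^2(n,t)\le(1+2\zeta(\alpha)(2/\tau)^\alpha)^d-1$.
\end{proof}

As \citet{lyuB} observed, $(a,-1,0,\dots,0)$ lies in $L(\Phi_m(a),a)$. For $k=1$
in Definition~\ref{def:lift} this gives
$e^2\ge2a^{-\alpha}\sim2n^{-\alpha/D}$. So Theorem~\ref{thm:uniform} has the exact
order for a bound valid at all admissible pairs, and the lifting step in
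Theorem~\ref{thm:main} cannot be omitted.

\subsection{The classical rate at typical primes}

As in \citet{tem91} and \citet{lyuB}, we count the primes that divide the numbers
$R(\bh)$. The logarithms are saved by capping the contribution of each frequency
before summing over primes.

\begin{theorem}[Typical primes]\label{thm:typical}
Put $K:=3^d\sum_{i\ge0}(i+2)^d\,2^{\,i-\alpha(i-1)}<\infty$. Let
$N\ge\max(3,d)$ and $1\le Z\le N$. At most $KDZ(\ln N)^{d-1}$ primes $n\ge N$ have
an element $t$ of order $m$ with $e^2(n,t)>Z^{-\alpha}$.

Consequently, for $0<\eta<1$ and all large $N$, all but a proportion $\eta$ of the
primes $n\equiv1\pmod m$ in $[N,2N)$ satisfy
\[
e^2(n,t)\le\Big(\frac{4KD^2}{\eta}\cdot\frac{(\ln n)^d}{n}\Big)^{\alpha}
\qquad\text{for every $t$ of order $m$.}
\]
\end{theorem}

\begin{proof}
Let $w(\bh):=\min\{1,(Z/r(\bh))^\alpha\}$. If $e^2(n,t)>Z^{-\alpha}$, then the sum
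of $w(\bh)$ over the nonzero $\bh\in L(n,t)$ is at least $1$. Indeed, either one
term equals $1$, or the sum equals $Z^\alpha e^2(n,t)$. Let $\nu(\bh)$ be the
number of primes $n\ge N$ that divide $R(\bh)$. By \eqref{eq:norm}, the number of
primes to be counted is at most $\sum_{\bh\ne\mathbf0}\nu(\bh)w(\bh)$, and
$\nu(\bh)\le D\ln(d\,r(\bh))/\ln N$.

For $Y\ge1$, at most $Y(1+\ln Y)^{d-1}$ tuples of $d$ positive integers have
product at most $Y$, as one sees by summing over the first $d-1$ entries. Hence
at most $3^dY(1+\ln Y)^{d-1}$ vectors have $r(\bh)\le Y$. Group the nonzero $\bh$
by the least $i\ge0$ with $r(\bh)\le2^iZ$. Group $i$ has at most
$3^d2^iZ((i+2)\ln N)^{d-1}$ members, and each member has $\nu(\bh)\le D(i+2)$ and
$w(\bh)\le2^{-\alpha(i-1)}$. Summing over $i$ proves the first claim.

For the second, take $Z=\eta N/(2KD^2(\ln N)^d)$, which lies in $[1,N]$ for large
$N$. There are then at most $\eta N/(2D\ln N)$ exceptional primes. By the prime
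number theorem for arithmetic progressions, $[N,2N)$ contains
$(1+o(1))N/(D\ln N)$ primes $n\equiv1\pmod m$. The other primes have
$e^2(n,t)\le Z^{-\alpha}$, and the stated bound follows from $n/2<N\le n$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Fixing the order of a Korobov generator costs nothing in the convergence
exponent, provided the modulus is suitably chosen, and a suitable choice can be
given by a formula. The lifted lattices \eqref{eq:lift} have squared worst-case
error $n^{-\alpha+o(1)}$ with effective constants, for every $d\le\varphi(m)$ and
every generator of the subgroup, and they keep the $O(n\log m)$ transform. The
same exponent holds along the powers of any prime $p\equiv1\pmod m$. At typical
prime moduli the error matches Korobov's classical bound.

We leave three problems open. The first is to reduce the loss
$\exp(O(\sqrt{\log n}))$ of a closed-form rule to a power of $\log n$. The second
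is to find an explicit sequence of prime moduli with the optimal exponent. The
third is to prove bounds for the lifted lattices in weighted spaces, with
constants small enough to be informative when $d$ is large.

\begin{thebibliography}{99}

\bibitem[Baker(1965)]{baker}
A.~Baker. On some Diophantine inequalities involving the exponential function.
\emph{Canadian Journal of Mathematics}, 17:616--626, 1965.

\bibitem[Bombieri and Gubler(2006)]{bg}
E.~Bombieri and W.~Gubler. \emph{Heights in Diophantine Geometry}. Cambridge
University Press, 2006.

\bibitem[Dick et~al.(2015)]{dkls}
J.~Dick, F.~Y. Kuo, Q.~T. Le~Gia, and C.~Schwab. Fast QMC matrix-vector
multiplication. \emph{SIAM Journal on Scientific Computing}, 37:A1436--A1450,
2015.

\bibitem[Dick et~al.(2016)]{dpsuy}
J.~Dick, F.~Pillichshammer, K.~Suzuki, M.~Ullrich, and T.~Yoshiki. Lattice based
integration algorithms: Kronecker sequences and rank-1 lattices.
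arXiv:1608.08687, 2016.

\bibitem[Dick et~al.(2022)]{dkp}
J.~Dick, P.~Kritzer, and F.~Pillichshammer. \emph{Lattice Rules: Numerical
Integration, Approximation, and Discrepancy}. Springer, 2022.

\bibitem[Hanson(1972)]{hanson}
D.~Hanson. On the product of the primes. \emph{Canadian Mathematical Bulletin},
15:33--37, 1972.

\bibitem[Hickernell and Niederreiter(2003)]{hn}
F.~J. Hickernell and H.~Niederreiter. The existence of good extensible rank-1
lattices. \emph{Journal of Complexity}, 19:286--300, 2003.

\bibitem[Hua and Wang(1981)]{huawang}
L.~K. Hua and Y.~Wang. \emph{Applications of Number Theory to Numerical
Analysis}. Springer, 1981.

\bibitem[Korobov(1959)]{korobov}
N.~M. Korobov. The approximate computation of multiple integrals. \emph{Doklady
Akademii Nauk SSSR}, 124:1207--1210, 1959.

\bibitem[Lyu(2026a)]{lyuA}
Y.~Lyu. Subgroup rank-1 lattice for practical high-dimensional black-box integral
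approximation. arXiv:2609.35177, 2026.

\bibitem[Lyu(2026b)]{lyuB}
Y.~Lyu. Subgroup rank-1 lattices: Structured quadrature with an $O(n\log d)$
feature transform and deterministic guarantees in Korobov and Sobolev spaces.
arXiv:2612.42471, 2026.

\bibitem[Lyu et~al.(2020)]{lyu2020}
Y.~Lyu, Y.~Yuan, and I.~W. Tsang. Subgroup-based rank-1 lattice quasi-Monte
Carlo. In \emph{Advances in Neural Information Processing Systems 33}, 2020.

\bibitem[Mahler(1931)]{mahler}
K.~Mahler. Ein Beweis des Thue-Siegelschen Satzes \"uber die Approximation
algebraischer Zahlen f\"ur binomische Gleichungen. \emph{Mathematische Annalen},
105:267--276, 1931.

\bibitem[Niederreiter(1992)]{niederreiter}
H.~Niederreiter. \emph{Random Number Generation and Quasi-Monte Carlo Methods}.
SIAM, 1992.

\bibitem[Schlickewei(1977)]{schlickewei}
H.~P. Schlickewei. The $p$-adic Thue--Siegel--Roth--Schmidt theorem.
\emph{Archiv der Mathematik}, 29:267--270, 1977.

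\bibitem[Siegel(1929)]{siegel}
C.~L. Siegel. \"Uber einige Anwendungen diophantischer Approximationen.
\emph{Abhandlungen der Preussischen Akademie der Wissenschaften, Phys.-math.
Klasse}, Nr.~1, 1929.

\bibitem[Temirgaliev(1991)]{tem91}
N.~Temirgaliev. Application of the divisors theory to numerical integration of
periodic functions in several variables. \emph{Mathematics of the USSR-Sbornik},
69:527--542, 1991.

\bibitem[Temirgaliev(1997)]{tem97}
N.~Temirgaliev. Efficiency of numerical integration algorithms related to divisor
theory in cyclotomic fields. \emph{Mathematical Notes}, 61:242--245, 1997.

\end{thebibliography}

\end{document}
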